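# The price of unidentified duplicates: shortest confidence bands for a distribution function with merged data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Samples drawn without replacement from overlapping sources contain duplicates that often cannot be identified. We determine what this costs in the width of a confidence band for a distribution function. We assume that sampling fractions are fixed in (0,1), that the sizes of the overlap domains are known and non-negligible, and that a record holds only the variable of interest and its source membership. We find the exact local asymptotic minimax width for fixed distributions and for densities rounded to a shrinking grid. It depends on the resolution of the records, with a transition at grid spacing of order $1/N$, where $N$ is the first-stage sample size. A correction of Hartley's estimator based on ties gives a band that is asymptotically valid uniformly over distributions and comes arbitrarily close to this width. Lack of identifiers widens the optimal band by at most 6.1% with two sources and 14% with any number of sources, and we give the sharp constants.

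**Key words:** confidence band, data integration, duplication, local asymptotic minimax bound.

## 1. Introduction

We study how precisely a distribution function $F$ can be estimated from overlapping samples whose common units are not identified. SAEGUSA (2020) constructed a confidence band for such data from an estimator that needs no identifiers. We ask what the shortest band is, and how much shorter it would be if identifiers were supplied.

We use the following version of his setting.

- The pairs $(X_i,S_i)$, $i\le N$, are i.i.d. with law $P$. The real variable $X$ has distribution function $F$. The set $S\subset\{1,\dots,J\}$ lists the sources containing the unit and ranges over a fixed collection of nonempty sets, called *domains*.
- The law $P$ belongs to the class $\mathscr P$ of all laws with $\nu_s=P(S=s)\ge\nu_0$ for each domain $s$, where $\nu_0>0$ is fixed.
- Source $j$ contains $N^{(j)}$ units, of which $\lfloor p_jN^{(j)}\rfloor$ are selected by simple random sampling without replacement. Here $0<p_j<1$, and sources are sampled independently.
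- The analyst receives from each source the unordered list of selected values $(X,S)$, and knows the number $N_s$ of units in each domain. For $J=2$, the $N_s$ are determined by $N,N^{(1)},N^{(2)}$. For $J>2$, knowing them is an additional assumption.

The answer must depend on how $X$ is recorded. If $X$ is continuous and exact, ties reveal every duplicate. If $X$ is binary, a tie says almost nothing. For rounded measurements, some ties come from duplicates and others are accidental.

In this paper we show that each domain has a single function $w(\lambda)$ that governs all these cases, where $\lambda$ is the expected number of units sharing a recorded value. We prove a lower bound in terms of $w$ that applies to every estimator. We also construct a band that approaches this bound without being told the resolution and without smoothness assumptions.

Estimation from overlapping frames goes back to HARTLEY (1962). SAEGUSA (2019) developed limit theory for Hartley's estimator in the two-stage setting and optimized its weights and calibration. That optimality is within a family of weighted estimators. MORIKAWA and KIM (2026) derived semiparametric efficiency bounds for dual frames when both inclusion indicators of each unit are observed, which excludes unlinked duplicates. Estimators that count each identified unit once are classical; see RAJ and KHAMIS (1958), KORWAR and SERFLING (1970) and BANKIER (1986). Comparing their variance with Hartley's is elementary. We show that these two variances are the endpoints of the optimal bound, and we determine the bound between them. We know of no earlier efficiency bound for merged data with unidentified duplicates.

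The closest methodological work is ZHANG (2005). For i.i.d. observations from a mixture, he showed that efficiency amounts to minimizing variance among the conditionally unbiased "u,v" estimators of Robbins. He proved attainment under integrability, consistency and equicontinuity assumptions on the optimal rule and its estimate. We use the same principle, although our model has no mixing distribution. The main new step is to show that finitely supported corrections of Hartley's estimator suffice (Lemma A.1). This makes optimal width compatible with validity over all of $\mathscr P$.

Section 2 defines $w$ and the estimator. Section 3 gives the band and its optimality. Section 4 treats identified duplicates, and Section 5 contains examples. Proofs are in the appendix.

## 2. Estimator and its asymptotic properties

A *cell* is a pair $(x,s)$. Let $M_{xs}$ be the unobserved number of units in the cell, and let $A_{xs}$ be the observed vector of its record counts in the sources $j\in s$. We first consider one cell and drop the index $s$. Put

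$$\omega_j=\frac{p_j}{1-p_j},\qquad \Omega=\sum_{j\in s}\omega_j,\qquad \pi=1-\prod_{j\in s}(1-p_j),\qquad r=\prod_{j\in s}(1+\omega_j)-1-\Omega .$$

Let $E_\lambda$ denote expectation when $M$ is Poisson with mean $\lambda$ and, given $M$, the $A_j$ are independent binomial $(M,p_j)$. Hartley's estimator of $M$, with the weights of SAEGUSA (2019, Proposition 3.1), is

$$H(A)=\frac1\Omega\sum_{j\in s}\omega_j\frac{A_j}{p_j}.$$

Given $M$, it has mean $M$ and variance $M/\Omega$.

Let $\mathscr H$ be the space of finitely supported functions $h$ with $E[h(A)\mid M=m]=0$ for every $m\ge0$. Equivalently,

$$\sum_a h(a)\prod_{j\in s}\binom m{a_j}\omega_j^{a_j}=0\quad\text{as a polynomial in }m. \tag{1}$$

Thus $H+h$ is conditionally unbiased however many units share the value $x$. Define

$$w(\lambda;h)=\frac{E_\lambda(H+h-M)^2}{\lambda}=\frac1\Omega+\frac{E_\lambda(2Hh+h^2)}{\lambda},\qquad w(\lambda)=\inf_{h\in\mathscr H}w(\lambda;h).$$

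Since $h(0)=0$, the difference $w(\lambda;h)-1/\Omega$ is $e^{-\pi\lambda}$ times a polynomial in $\lambda$. We extend $w(\cdot;h)$ continuously to $[0,\infty]$, which also defines $w(0)$ and $w(\infty)$.

**Theorem 2.1.** *If $|s|=1$, then $w\equiv1/\Omega$. If $|s|\ge2$, then $w$ is strictly increasing and right-continuous, $w(0)=1/\pi-1$, $w(\infty)=1/\Omega$, and*

$$\frac1{\Omega+r(1-e^{-\lambda})/\lambda}\le w(\lambda)<\frac1\Omega,\qquad 0<\lambda<\infty. \tag{2}$$

The estimator chooses $h$ from the data. Fix an integer $K\ge1$, and cut the line into intervals $I$ at the points $i/K$, $|i|\le K^2$. Let $\mathscr H_K$ consist of those $h\in\mathscr H$ supported on $\{\sum_ja_j\le K\}$. When computing with the data of domain $s$, we replace $p_j$ in $H$, $\Omega$ and (1) by the fraction $\hat p_{sj}$ of that domain actually selected by source $j$.

Let $\hat h_{sI}$ minimize

$$\frac1N\sum_{x\in I}\{H(A_{xs})+h(A_{xs})\}^2+K^{-3}\sum_ah(a)^2 \tag{3}$$

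over $\mathscr H_K$. This is a least squares problem with linear constraints. For $x\in I$, put $\hat M_{xs}=(H+\hat h_{sI})(A_{xs})$, and define

$$\hat W_s(x)=\frac1N\sum_{y\le x}\Big\{\frac{H(A_{ys})}{\Omega}+\hat M_{ys}^2-H(A_{ys})^2\Big\},$$

$$\hat F(x)=\frac1N\sum_s\Big\{\sum_{y\le x}\hat M_{ys}+\frac{\hat W_s(x)}{\hat W_s(\infty)}\Big(N_s-\sum_y\hat M_{ys}\Big)\Big\}.$$

These quantities are well defined with probability tending to one.

Let $\mathbb B_0$ and the $\mathbb B_s$ be independent Brownian bridges, set to zero outside $[0,1]$. For $W=(W_s)$, write

$$\mathbb G[F,W](x)=\mathbb B_0(F(x))+\sum_s\sqrt{W_s(\infty)}\;\mathbb B_s\!\left(\frac{W_s(x)}{W_s(\infty)}\right).$$

Let $\Lambda_N$ be $N$ times the $P$-mass of the cell $(X,S)$. With the true $p_j$, let $h_{sI}\in\mathscr H_K$ minimize

$$E[\mathbf 1\{X\in I,S=s\}\,w_s(\Lambda_N;h)]+K^{-3}\sum_ah(a)^2,$$

and put

$$W^K_{s,N}(x)=\sum_IE[\mathbf 1\{X\le x,\,X\in I,\,S=s\}\,w_s(\Lambda_N;h_{sI})].$$

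The supremum norm is denoted by $\|\cdot\|$.

**Theorem 2.2.** *Fix $K$ and $\eta>0$. Uniformly over $P\in\mathscr P$, both $\|\hat F-F\|$ and $\|\hat W_s-W^K_{s,N}\|$ tend to zero in probability. Uniformly over $P\in\mathscr P$ and $q\ge0$,*

$$P(\sqrt N\|\hat F-F\|\le q+\eta)\ge P(\|\mathbb G[F,W_N^K]\|\le q)-o(1). \tag{4}$$

## 3. Confidence band

For $0<\alpha<1$, the band is obtained as follows.

- With the data held fixed, find the $(1-\alpha)$ quantile of $\|\mathbb G[\hat F,\hat W]\|$. This requires only simulation of Brownian bridges.
- Add $1/K$ to the quantile and call the result $\hat q$.
- Report $\hat F(x)\pm\hat q/\sqrt N$ for all $x$.

Calibration by an estimated Gaussian process follows SAEGUSA (2020). The term $1/K$ protects against nearly degenerate distributions.

**Theorem 3.1.** *For every $K$,*

$$\liminf_{N\to\infty}\ \inf_{P\in\mathscr P}P(\sqrt N\|\hat F-F\|\le\hat q)\ge1-\alpha .$$

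We assess width near a sequence $P_N$, so that the resolution may change with $N$.

**Condition 3.1.** *There are variables $X_N,X,S$ on one probability space such that $P_N$ is the law of $(X_N,S)$, every domain has probability greater than $\nu_0$, and*

1. *$\sup_xP(\mathbf 1\{X_N\le x\}\ne\mathbf 1\{X\le x\})\to0$;*
2. *$N$ times the $P_N$-mass of the cell $(X_N,S)$ converges in probability to some $\Lambda=\Lambda(X,S)\in[0,\infty]$.*

Fixed distributions and rounded densities satisfy items 1 and 2; see Section 5. Let $F_0$ be the distribution function of the limit $X$, and set

$$W^*_s(x)=E[\mathbf 1\{X\le x,S=s\}\,w_s(\Lambda)],\qquad \mathbb G^*=\mathbb G[F_0,W^*].$$

Let $q^*$ be the $(1-\alpha)$ quantile of $\|\mathbb G^*\|$. Let $\mathscr B_N(\delta)$ be the set of $P\in\mathscr P$ within total variation distance $\delta$ of $P_N$.

**Theorem 3.2.** *Assume Condition 3.1.*

*(a) For every $\delta>0$, $q\ge0$ and sequence of possibly randomized estimators $T_N$,*

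$$\limsup_{N\to\infty}\ \inf_{P\in\mathscr B_N(\delta)}P(\sqrt N\|T_N-F\|\le q)\le P(\|\mathbb G^*\|\le q).$$

*(b) For every $\eta>0$ and every sufficiently large $K$, there is $\delta>0$ such that*

$$\sup_{P\in\mathscr B_N(\delta)}P(\hat q>q^*+\eta)\to0 .$$

Consider a band of any shape. Suppose that, uniformly on $\mathscr B_N(\delta)$, it has asymptotic coverage at least $1-\alpha$ and has maximal width at most $2q/\sqrt N$ with probability tending to one. Part (a), applied to its midline, gives $q\ge q^*$. By Theorem 3.1 and part (b), every $q>q^*$ is achieved for small $\delta$. Hence $2q^*/\sqrt N$ is the exact local asymptotic minimax width.

## 4. Extension to identified duplicates

If identifiers are available, we modify the procedure by treating each distinct selected unit as a cell of its own. Let $\mathbb G^{\rm id}$ and $q^{\rm id}$ be $\mathbb G^*$ and $q^*$ computed with $\Lambda\equiv0$. For $J\ge2$, define

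$$c_J=\max_{z>0}\Big(1+\frac1z\Big)\Big\{1-\Big(1+\frac zJ\Big)^{-J}\Big\}.$$

**Theorem 4.1.** *With identified duplicates and the modified procedure, Theorems 3.1 and 3.2 hold with $\mathbb G^{\rm id},q^{\rm id}$ in place of $\mathbb G^*,q^*$. Under Condition 3.1,*

$$q^{\rm id}\le q^*\le\sqrt{c_J}\;q^{\rm id}.$$

*For each $J\ge2$, the upper bound is attained by some design and nondegenerate distribution. Moreover $c_2=9/8$, and $c_J$ increases to $\max_{z>0}(1+1/z)(1-e^{-z})=1.298\ldots$.*

The corresponding factors for the width are $1.0606\ldots$ and $1.139\ldots$.

## 5. Examples

*A fixed distribution.* Here $\Lambda=\infty$ on the atoms of $P$ and $\Lambda=0$ elsewhere. For continuous $X$, we have $q^*=q^{\rm id}$. For discrete $X$, the post-stratified Hartley estimator, which is $\hat F$ with $\hat h=0$, is already optimal. This follows from Theorem 3.2(a) and the proof of Theorem 2.2 with $\mathscr H_K$ replaced by $\{0\}$.

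*Rounded data.* Let $(X,S)$ have density $f(x,s)$, and let $X_N$ be $X$ rounded to a grid of spacing $d_N\to0$, with $Nd_N\to\tau\in[0,\infty]$. Lebesgue's differentiation theorem gives $\Lambda=\tau f(X,S)$. Identifiers are therefore asymptotically worthless when $d_N\ll1/N$, and ties are asymptotically worthless when $d_N\gg1/N$. With one domain and $X$ uniform on $[0,1]$, $q^*$ is $\sqrt{1+w(\tau)}$ times the Kolmogorov quantile.

*An explicit correction.* Let $s=\{1,2\}$ and $p_1=p_2=1/2$, so that $H(a)=a_1+a_2$. The function

$$h=t\,(\mathbf 1_{(1,0)}+\mathbf 1_{(0,1)}-2\cdot\mathbf 1_{(1,1)}+2\cdot\mathbf 1_{(2,0)}+2\cdot\mathbf 1_{(0,2)})$$

satisfies (1). For $t>0$ it discounts ties between sources, and compensates for accidental ones through ties within a source. Taking $t=1/(3+\lambda)$ and using (2),

$$\frac1{2+(1-e^{-\lambda})/\lambda}\le w(\lambda)\le\frac12-\frac{e^{-3\lambda/4}}{6+2\lambda}.$$

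Thus $w(0)=1/3$, $0.379<w(1)<0.441$ and $w(\infty)=1/2$. We have no closed form for $w$ in general.

*The band of Saegusa.* Let $f$ be a linear combination of the indicators $\mathbf 1\{X\le x\}$. Consider the limit process in SAEGUSA (2020, Theorem 2.2), with weights $\rho^{(j)}_s$ summing to one over $j\in s$. Conditioning on $S$ shows that its variance at $f$ is at least

$$\operatorname{Var}f+\sum_s\nu_s\operatorname{Var}(f\mid S=s)\sum_{j\in s}\frac{(\rho_s^{(j)})^2}{\omega_j}.$$

The inner sum is at least $1/\Omega_s$. By (8) and Anderson's inequality in the appendix, his limiting critical value is at least $q^*$. For continuous $X$, the single domain $\{1,2\}$ and $p_1=p_2=1/2$, it equals $\sqrt{9/8}\,q^*$ with the best weights.

## References

ANDERSON, T. W., (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, pp. 170–176.

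BANKIER, M. D., (1986). Estimators based on several stratified samples with applications to multiple frame surveys. *J. Amer. Statist. Assoc.*, 81, pp. 1074–1079.

DEMBO, A., KAGAN, A., SHEPP, L. A., (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, 7, pp. 343–350.

HÁJEK, J., (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, pp. 361–374.

HARTLEY, H. O., (1962). Multiple frame surveys. In *Proceedings of the Social Statistics Section, American Statistical Association*, pp. 203–206.

KORWAR, R. M., SERFLING, R. J., (1970). On averaging over distinct units in sampling with replacement. *Ann. Math. Statist.*, 41, pp. 2132–2134.

LE CAM, L., (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

MORIKAWA, K., KIM, J. K., (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

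RAJ, D., KHAMIS, S. H., (1958). Some remarks on sampling with replacement. *Ann. Math. Statist.*, 29, pp. 550–557.

SAEGUSA, T., (2019). Large sample theory for merged data from multiple sources. *Ann. Statist.*, 47, pp. 1585–1615.

SAEGUSA, T., (2020). Confidence bands for a distribution function with merged data from multiple sources. *Statistics in Transition New Series*, 21(4), pp. 144–158.

VAN DER VAART, A. W., (1998). *Asymptotic Statistics*. Cambridge University Press.

ZHANG, C.-H., (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.*, 33, pp. 2022–2041.

## APPENDIX

We repeatedly use the inequality of ANDERSON (1955): increasing the covariance matrix of a centered normal vector cannot increase the probability of a symmetric convex set. The letters $c,C$ denote positive constants, $e_j$ is the $j$th unit vector, and $Q_\lambda$ is the law of $A$ under $E_\lambda$. When one domain is considered, its sources are labelled $1,2,\dots$.

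***Proof of Theorem 2.1.*** If $|s|=1$, then (1) forces $h=0$. Assume $|s|\ge2$.

*Lower bound.* Put

$$R=\frac M\lambda\prod_j\frac{M-A_j}{(1-p_j)M},$$

with $R=0$ if $M=0$. This is the ratio of the joint probability at $(M-1,A)$ to that at $(M,A)$, so $E_\lambda[R\,\phi(M,A)]=E_\lambda\phi(M+1,A)$. For $g=H+h$ it follows that

$$E_\lambda[(R-M/\lambda)(M-g)]=1 .$$

For $m\ge1$,

$$E[(R-M/\lambda)^2\mid M=m]=\frac{m^2}{\lambda^2}\Big\{\prod_j\Big(1+\frac{\omega_j}m\Big)-1\Big\}\le\frac{\Omega m+r}{\lambda^2}.$$

The Cauchy–Schwarz inequality gives the lower bound in (2) for each $w(\lambda;h)$.

*Endpoints.* Clearly $w(\infty)=1/\Omega$. Letting $\lambda\to0$ in the bound just proved gives $w(0)\ge1/(\Omega+r)=1/\pi-1$. For the converse, set $h=1/\pi-H$ on the nonzero points of $\{0,1\}^s$. The polynomial in (1) then vanishes at $m=0,1$, so it is a combination of the $\binom mk$ with $k\ge2$. It can be cancelled by choosing the values $h(ke_1)$, $k\ge2$. For the resulting $h\in\mathscr H$, we have $w(0;h)=\operatorname{Var}(H+h\mid M=1)=1/\pi-1$.

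*Strict upper bound.* Label the sources so that $H(e_2)\ge H(e_1)$, and take

$$h=\frac{\mathbf 1_{e_1+e_2}}{\omega_1\omega_2}-\frac{2\cdot\mathbf 1_{2e_1}}{\omega_1^2}-\frac{\mathbf 1_{e_1}}{\omega_1}.$$

It satisfies (1) because $m^2-m(m-1)-m=0$. For $m\ge1$,

$$E[Hh\mid M=m]=(1-\pi)^m\big[m^2\{H(e_2)-H(e_1)\}+mH(e_1)\big]>0 .$$

Hence $w(\lambda;-th)<1/\Omega$ for small $t>0$.

*Monotonicity.* We use a Poisson form of the maximal correlation inequality of DEMBO et al. (2001). Let $0<\ell<\lambda<\infty$. Let $g$ have least variance in the closure of $H+\mathscr H$ in $L^2(Q_\lambda)$, so that $\operatorname{Var}g=\lambda\{1+w(\lambda)\}$.

Write $A=A'+A''$ for independent populations with means $\ell$ and $\lambda-\ell$, and put $g'(a)=Eg(a+A'')-(\lambda-\ell)$. The map $g\mapsto g'$ preserves $H+\mathscr H$ and is continuous from $L^2(Q_\lambda)$ to $L^2(Q_\ell)$.

The numbers of units with each selection pattern are independent Poisson variables. Expand $g-\lambda=\sum_{k\ge1}g_k$ in products of their Charlier polynomials, where $g_k$ has total degree $k$. Conditioning on the first population preserves orthogonality and multiplies $Eg_k^2$ by $(\ell/\lambda)^k$. Thus

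$$\ell\{1+w(\ell)\}\le\operatorname{Var}g'=\sum_k(\ell/\lambda)^kEg_k^2\le\ell\{1+w(\lambda)\}.$$

Equality would make $g$ affine in the pattern counts, and hence affine in $A$. Among unbiased affine functions, $H$ has least variance, which contradicts $w(\lambda)<1/\Omega$. Strictness at the endpoints follows from (2). Finally, $w$ is an infimum of continuous functions and is increasing, so it is right-continuous. □

***Proof of Theorem 2.2.*** It suffices to treat arbitrary sequences of laws in $\mathscr P$ and of values $q$, passing to subsequences as needed.

Condition on all $N_s$ and $\hat p_{sj}$. With probability tending to one, $|N_s-N\nu_s|\le N^{2/3}$ and $|\hat p_{sj}-p_j|\le N^{-1/3}$. Fix a sequence of such values. The domains are now independent, and each consists of $N_s$ i.i.d. values from which independent simple random samples are drawn.

*Step 1: a Poisson version.* Replace domain $s$ by a Poisson number of units with mean $N_s$, selected independently with probabilities $\hat p_{sj}$. Let $\phi(m,a)$ range over $m$, the $a_j$, and the indicators $\mathbf 1\{a=a'\}$ with $1\le\sum_ja_j'\le K$. For an interval $I$, let $\xi_\phi(I)$ be $N^{-1/2}\sum_{x\in I}\phi(M_{xs},A_{xs})$ minus its mean in this Poisson version.

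The means and covariances of these sums are $N_s$ times integrals of $\lambda^{-1}E_\lambda\phi$ and $\lambda^{-1}\operatorname{Cov}_\lambda(\phi,\phi')$ against the law of $X$ given $S=s$. Here $\lambda=\Lambda_NN_s/(N\nu_s)$, and the limit at $\lambda=0$ is used on the nonatomic part. The integrands are jointly continuous in $\lambda\in[0,\infty]$ and the selection probabilities. They may therefore be evaluated at $\Lambda_N$ and $p$ with error $o(1)$.

The processes $\xi_\phi$ have independent increments. Each underlying sum is a sum of independent Bernoulli and Poisson variables, so

$$E\xi_\phi(I)^4\le C\{P(X\in I)^2+P(X\in I)/N\}.$$

Given $\varepsilon>0$, refine the intervals of Section 2 into a bounded number of intervals, each a single point or of probability at most $\varepsilon$. By Doob's inequality, the largest oscillation of $\xi_\phi((-\infty,x])$ within these intervals has fourth moment at most $C(\varepsilon+1/N)$.

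The increments over these intervals are jointly asymptotically normal along a subsequence. Indeed, in cells with $\lambda>N^{1/4}$ the indicator terms vanish except with exponentially small probability, and may be dropped. The linear terms in those cells, and all terms on the nonatomic part, can be split into independent parts at will. We obtain independent summands, each bounded before centering and scaling by a Poisson count with mean $\ell\le N^{1/4}$. Their fourth moments sum to at most $C\sum\ell(1+\ell)^3\le CN^{7/4}=o(N^2)$, and Lyapunov's theorem applies.

*Step 2: fixed sizes.* We use a coupling in the manner of HÁJEK (1960). Take one i.i.d. sequence of units, each with an independent uniform priority for every source. For population size $n$ and sample sizes $n_j$, let source $j$ select the $n_j$ smallest priorities among the first $n$ units. Changing one size by one changes at most one unit and $2J$ records. It thus changes every $\xi_\phi(I)$ by at most $CN^{-1/2}$.

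Let $\mathscr E_\delta$ be the event that all sizes in the Poisson version are within $\delta\sqrt N$ of their means. Its probability has a positive limit. The coupling places the fixed-size processes within $C\delta$ of the Poisson processes conditioned on $\mathscr E_\delta$.

Since $\delta$ is arbitrary, two conclusions hold for fixed sizes. First, the oscillations tend to zero in probability as $N\to\infty$ and then $\varepsilon\to0$. Second, the increments converge to the normal limit of Step 1 conditioned on the size deviations being zero. This law is centered, has no larger covariance, and does not depend on the sequence of sizes fixed above. In particular, the processes $\xi_\phi$ are bounded in probability.

*Step 3: the estimated rule.* Apart from a constant, (3) is a uniformly strictly convex quadratic in $h$ whose coefficients differ by $o_P(1)$ from those defining $h_{sI}$. The space $\mathscr H_K$ is the kernel of the map in (1). That map is onto the polynomials of degree at most $K$, so its kernel varies continuously with $p$. The $h_{sI}$ are bounded because $h=0$ is a competitor. Hence $\hat h_{sI}-h_{sI}\to_P0$ and $\|\hat W_s-W^K_{s,N}\|\to_P0$. Also $W^K_{s,N}(\infty)\ge\nu_0w_s(0)>0$.

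*Step 4: the error process.* Let $F_s(x)=P(X\le x\mid S=s)$ and $\hat\beta_s=\hat W_s/\hat W_s(\infty)$. Then

$$\begin{aligned}N\{\hat F(x)-F(x)\}={}&\sum_s(N_s-N\nu_s)F_s(x)+\sum_{s,y}\{\mathbf 1(y\le x)-F_s(x)\}M_{ys}\\&+\sum_{s,y}\{\mathbf 1(y\le x)-\hat\beta_s(x)\}(\hat M_{ys}-M_{ys}).\end{aligned}$$

Divide by $\sqrt N$. Since $H+h-M$ has Poisson mean zero for every admissible $h$, the last two sums are exact linear combinations of the $\xi_\phi$. By Step 3, their coefficients may be replaced by the deterministic counterparts with uniform error $o_P(1)$.

In the Poisson version, these two sums are asymptotically uncorrelated by conditional unbiasedness. Up to $o(1)$, their covariances at $(x,x')$ are

$$\sum_s\nu_s\{F_s(x\wedge x')-F_s(x)F_s(x')\}\quad\text{and}\quad\sum_s\Big\{W_s(x\wedge x')-\frac{W_s(x)W_s(x')}{W_s(\infty)}\Big\},$$

where $W=W^K_N$. The first sum in the decomposition is a function of the conditioning variables and is asymptotically normal. Adding its covariance gives the covariance of $\mathbb G[F,W^K_N]$.

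By Step 2, the actual error process, evaluated at one point of each small interval, has a centered normal limit whose covariance is no larger. Anderson's inequality and the oscillation bound give (4), and consistency of $\hat F$ follows. □

***Proof of Theorem 3.1.*** Build $\mathbb G[\hat F,\hat W]$ and $\mathbb G[F,W_N^K]$ from the same bridges. By Theorem 2.2 and uniform continuity of the bridges, their distance tends to zero in probability, uniformly on $\mathscr P$.

Take $0<\eta<\min\{1/(2K),1-\alpha\}$, and let $q_N$ be the $(1-\alpha-\eta)$ quantile of $\|\mathbb G[F,W_N^K]\|$. With probability tending to one, $\hat q\ge q_N-\eta+1/K\ge q_N+\eta$. By (4), the coverage is at least $1-\alpha-\eta-o(1)$. Let $\eta\to0$. □

The lower bound naturally involves all square-integrable unbiased rules, whereas $w$ uses only finitely supported corrections. The next lemma connects the two.

**Lemma A.1.** *For $0<\lambda<\infty$, let $g_\lambda$ be the projection of $H$ in $L^2(Q_\lambda)$ on the closure of $\{E_\lambda[\phi(M)\mid A]:E_\lambda\phi(M)^2<\infty\}$. Then $E[g_\lambda\mid M]=M$, and*

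$$v(\lambda):=\lambda^{-1}E_\lambda(g_\lambda-M)^2\ge w(\ell)\qquad\text{for all }\ell<\lambda .$$

***Proof.*** The function $h=g_\lambda-H$ is orthogonal to every $\phi(M)$, so $E[h\mid M]=0$. We show that $h$ lies in the closure of $\mathscr H$ in $L^2(Q_\ell)$ for each $0<\ell<\lambda$. This gives $w(\ell)\le\ell^{-1}E_\ell(g_\lambda-M)^2$. The right side tends to $v(\lambda)$ as $\ell\uparrow\lambda$ by dominated convergence, and monotonicity of $w$ then proves the lemma.

Let $f\in L^2(Q_\ell)$ be orthogonal to $\mathscr H$, and put $\mu(a)=f(a)Q_\ell(a)$. We must prove $\sum_ah(a)\mu(a)=0$.

*An expansion of $\mu$.* Let $B$ be the law of one unit's selection vector. Powers of measures denote convolution powers, so $B^m$ is the law of $A$ given $M=m$. For all $a,j,m$,

$$a_jB^m(a)+\omega_j^{-1}(a_j+1)B^m(a+e_j)=mB^m(a).$$

Subtracting these identities for two values of $j$ produces an element of $\mathscr H$. Hence $a_j\mu(a)+\omega_j^{-1}(a_j+1)\mu(a+e_j)$ does not depend on $j$.

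The generating function $\Psi(z)=\sum_a\mu(a)z^a$ is entire by the Cauchy–Schwarz inequality. In the variables $u_j=1-p_j+p_jz_j$, the preceding relation says that $u_j\,\partial\Psi/\partial u_j$ does not depend on $j$. Only monomials with equal exponents can then occur in the Taylor series in $u$, so $\Psi=\Phi(\prod_ju_j)$ with $\Phi$ entire.

Label the sources so that $p_1$ is largest, and let $y_k=\mu\{a:a_1=k\}$. Setting $z_j=1$ for $j\ne1$ gives $\Phi(1-p_1+p_1z_1)=\sum_ky_kz_1^k$. Therefore, at every point $a$,

$$\mu=\sum_ky_k\sigma^k,\qquad \sigma=\frac{B-(1-p_1)\delta_0}{p_1}. \tag{5}$$

Since $A_1$ is Poisson with mean $\ell p_1$ under $Q_\ell$, the Cauchy–Schwarz inequality gives $y_k^2\le C(\ell p_1)^k/k!$.

*Convergence in norm.* For a signed measure $\chi$, let $\|\chi\|_*^2=\sum_a\chi(a)^2/Q_\lambda(a)$. We claim that

$$\|\sigma^k\|_*^2\le e^{o(k)}\,k!\,(\lambda p_1)^{-k}. \tag{6}$$

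Let $\tilde B$ be $B$ conditioned on being nonzero. Fix a small $\varepsilon>0$, and split the sum defining $\|\tilde B^k\|_*^2$ according to $m=\max_ja_j$.

For $m\ge(1-\varepsilon)k$, use $Q_\lambda\ge e^{-\lambda\pi}(\lambda\pi)^k\tilde B^k/k!$. Under $\tilde B^k$, the coordinate $a_j$ is binomial $(k,p_j/\pi)$. This part of the sum is therefore at most

$$\frac{e^{\lambda\pi}k!}{(\lambda\pi)^k}\;J\binom k{\lceil(1-\varepsilon)k\rceil}\Big(\frac{p_1}\pi\Big)^{(1-\varepsilon)k}.$$

For $m<(1-\varepsilon)k$, use $Q_\lambda(a)\ge e^{-\lambda}\lambda^mB^m(a)/m!\ge c^{k+1}/m!$. This part is at most $C^{k+1}\lfloor(1-\varepsilon)k\rfloor!$, which is negligible compared with the first bound. Since $\varepsilon$ is arbitrary,

$$\|(\pi\tilde B/p_1)^k\|_*^2\le e^{o(k)}\,k!\,(\lambda p_1)^{-k}.$$

Now $\sigma=(\pi/p_1)\tilde B+(1-\pi/p_1)\delta_0$. Expand $\sigma^k$ binomially and use $\binom ki\sqrt{(k-i)!/k!}\le k^{i/2}/i!$. The triangle inequality costs only a further factor $e^{C\sqrt k}$, which proves (6).

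It follows that $\sum_k|y_k|\,\|\sigma^k\|_*\le C\sum_ke^{o(k)}(\ell/\lambda)^{k/2}<\infty$, so (5) converges in $\|\cdot\|_*$. The functional $\chi\mapsto\sum_ah(a)\chi(a)$ is continuous in this norm. It vanishes on each $\sigma^k$, a finite combination of the $B^m$. Hence it vanishes on $\mu$. □

***Proof of Theorem 3.2(a).*** Work along a subsequence attaining the upper limit. If $F_0$ is degenerate, then $\mathbb G^*=0$ and there is nothing to prove. Otherwise fix points with $0<F_0(x_1)<\dots<F_0(x_k)<1$. It suffices to prove the bound with $\max_i|\mathbb G^*(x_i)|$ in place of $\|\mathbb G^*\|$, because the latter is an increasing limit of such maxima.

The covariance matrix $\Sigma^*$ of $(\mathbb G^*(x_i))_i$ is positive definite. A *stratum* is the product of a domain and one of the $k+1$ intervals determined by the $x_i$.

*Step 1: finitely many types of cell.* Call $N$ times a probability an *intensity*. For small $\varepsilon>0$, break $P_N$ into *pieces* as follows.

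- An atom of intensity at least $\varepsilon^{-2}$ is split into pieces of intensity $1/\varepsilon$. The remainder is discarded.
- An atom of intensity $\lambda\in[\varepsilon,\varepsilon^{-2})$ forms one piece. Its intensity is raised to a multiple of $\varepsilon^2$ in $[\lambda+\varepsilon^2,\lambda+2\varepsilon^2]$.
- The rest of each stratum is split into *light* pieces of intensity one, all with the same conditional law of $X$. The remainder is discarded.

Pieces of the same kind, stratum and intensity form a *block*. The number of blocks is bounded in $N$. Along a subsequence, the number of pieces in each block divided by $N$ converges. Discard the blocks with limit zero and a fraction $2\varepsilon$, rounded up, of the pieces in the others. Then multiply all intensities by a common factor so that they sum to $N$. This factor lies in $[1,1+O(\varepsilon)]$.

The resulting law $P'_N$ is within $O(\varepsilon)$ of $P_N$ in total variation. Block $b$ has $\kappa_bN+o(N)$ pieces, whose common intensity tends to some $\lambda_b>0$. Put $\mu_b=\kappa_b\lambda_b$, so that $\sum_b\mu_b=1$. For a block in domain $s$, let $v_b=w_s(0)$ if it is light and $v_b=v_s(\lambda_b)$ otherwise.

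In each stratum, $\sum\mu_bv_b$ is at least the $W^*$-mass of the stratum minus a term tending to zero with $\varepsilon$. For the first kind of piece, this follows from Lemma A.1 and (2). For the second kind, Lemma A.1 gives $v_b\ge w_s(\lambda+\varepsilon^2/2)$, and Condition 3.1 applies. For light pieces, use right-continuity of $w_s$ at zero.

For $u\in\mathbb R^k$, let $f_b$ be the value of $\sum_iu_i\mathbf 1\{x\le x_i\}$ on block $b$, centered so that $\sum_b\mu_bf_b=0$. Let $\beta_s$ be the average of $f_b$ over the blocks of domain $s$, with weights $\mu_bv_b$. Define $\Sigma_\varepsilon$ by

$$u^T\Sigma_\varepsilon u=\sum_s\sum_{b\subset s}\mu_b\{f_b^2+v_b(f_b-\beta_s)^2\}.$$

Because $\beta_s$ minimizes the weighted sum of squares, this form is nondecreasing in the weights. Comparison with (8) below gives $\Sigma_\varepsilon\ge(1-o(1))\Sigma^*$ as $\varepsilon\to0$.

*Step 2: more informative data.* Our alternatives multiply the intensities of individual pieces by positive factors and then normalize. Replace the sampling design by independent selection with probabilities $p_j+N^{-1/4}$. Let $M_c$ be the number of units in piece $c$. Give the analyst the $N_s$ and $O=(O_c)$, where $O_c$ is the number of distinct selected units for a light piece and the vector of record counts otherwise.

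The original data can be simulated from these without knowing the factors. Generate values and selection patterns for the light pieces, drop all labels, and subsample each source's records to the required size. Uniformly over alternatives in $\mathscr P$, this fails with probability tending to zero. It therefore suffices to prove the bound for the new data.

*Step 3: local asymptotic normality.* Fix finitely many $\theta_l>0$, and let $t=(t_{bl})$ have nonnegative entries. Under $\mathbb P_t$, each piece of block $b$ independently receives the factor $\theta_l$ with probability $t_{bl}/\sqrt N$, and the factor one otherwise. Given the factors, the $M_c$ are independent Poisson variables with the modified intensities.

Let $\tilde{\mathbb P}_t$ be $\mathbb P_t$ conditioned on $\sum_cM_c=N$. It is a mixture of experiments with $N$ i.i.d. units from our alternatives.

Under $\mathbb P_t$, the count $M_c$ has density $1+\psi_b/\sqrt N$ relative to its law under $\mathbb P_0$, where

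$$\psi_b(M)=\sum_lt_{bl}\{\theta_l^Me^{-(\theta_l-1)\lambda_b}-1\}.$$

We suppress the dependence of intensities and selection probabilities on $N$. The scores $\psi_b$ are bounded below and have bounded moments of every order, so all moments used below converge. With expectations taken for one piece under $\mathbb P_0$, put $\bar\psi_b=E[\psi_b\mid O_c]$ and

$$\gamma_s=\sum_{b\subset s}\kappa_bE\operatorname{Cov}(\psi_b,M\mid O_c),\qquad V_s=\sum_{b\subset s}\kappa_bE\operatorname{Var}(M\mid O_c)>0,\qquad \zeta=\sum_b\kappa_bE[\psi_bM].$$

The likelihood of the data under $\tilde{\mathbb P}_t$ is

$$\mathbb P_t(O)\,\prod_s\mathbb P_t(N_s\mid O)\Big/\,\mathbb P_t\Big(\sum_cM_c=N\Big).$$

The $O_c$ are i.i.d. within blocks. The log likelihood ratio of the first factor is thus

$$N^{-1/2}\sum_c\bar\psi_b(O_c)-\tfrac12\sum_b\kappa_bE\bar\psi_b^2+o_P(1),$$

and the laws of $O$ under the $\mathbb P_t$ are mutually contiguous.

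Given $O$, the $M_c$ are independent under $\mathbb P_t$, with densities $(1+\psi_b/\sqrt N)/(1+\bar\psi_b/\sqrt N)$ relative to $t=0$. By the law of large numbers, $N_s$ has conditional mean $E_0[N_s\mid O]+\sqrt N\{\gamma_s+o_P(1)\}$ and conditional variance $N\{V_s+o_P(1)\}$. The conditional third absolute moments of its summands add to $O_P(N)$.

A positive fraction of the pieces have $O_c=0$. For these, the values $M_c=0$ and $M_c=1$ have conditional probabilities bounded away from zero. The conditional characteristic function of $N_s$ is therefore bounded in modulus by $e^{-cNz^2}$ on the period centered at zero. Lyapunov's theorem and Fourier inversion give the local normal approximation to $\mathbb P_t(N_s\mid O)$, with uniform error $o_P(N^{-1/2})$.

The same argument without conditioning shows that $\mathbb P_t(\sum_cM_c=N)$ is of exact order $N^{-1/2}$. Its ratio to the value at $t=0$ tends to $e^{-\zeta^2/2}$.

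Given the factors and the selected units, the number of unselected units under $\mathbb P_t$ is Poisson with mean at least $cN$. Its point probabilities are $O(N^{-1/2})$. Hence $\tilde{\mathbb P}_t\le C\,\mathbb P_t$ on events determined by the factors and $O$, and the preceding $o_P$ and $O_P$ statements persist under every $\tilde{\mathbb P}_{t'}$. Since $N_s$ is then binomial given the factors, $Z_s=(N_s-E_0[N_s\mid O])/\sqrt N$ is also tight under these laws.

Combining the three factors, under every $\tilde{\mathbb P}_{t'}$ we have

$$\log\frac{d\tilde{\mathbb P}_t}{d\tilde{\mathbb P}_0}(\text{data})=t^T\Delta_N-\frac12\Gamma(t)+o_P(1),\qquad \Gamma(t)=\sum_b\kappa_bE\bar\psi_b^2+\sum_s\frac{\gamma_s^2}{V_s}-\zeta^2, \tag{7}$$

where $t^T\Delta_N=N^{-1/2}\sum_c\bar\psi_b(O_c)+\sum_s\gamma_sZ_s/V_s$ is tight.

Tightness of (7) under both laws gives mutual contiguity. Every limit point $\Delta$ under $\tilde{\mathbb P}_0$ therefore satisfies $Ee^{t^T\Delta}=e^{\Gamma(t)/2}$ on the orthant, and so is normal. Thus the experiments converge to a Gaussian shift experiment with information form $\Gamma$, restricted to the orthant.

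Only $O_P(\sqrt N)$ pieces are altered. For small $\varepsilon$, the random alternative therefore lies in $\mathscr B_N(\delta)$ with probability tending to one. The total intensity of block $b$ changes by $\sqrt N\kappa_bE[\psi_bM]+o_P(\sqrt N)$. If $F$ and $F'_N$ are the distribution functions under the alternative and $P'_N$, then

$$\sqrt N\sum_iu_i\{F(x_i)-F_N'(x_i)\}\to_P\sum_b\kappa_bf_bE[\psi_bM].$$

*Step 4: least favorable directions.* For the moment allow $t$ to have entries of either sign. By completeness of the Poisson family, the possible $\psi_b$, as the set of $\theta_l$ varies, are dense among centered square-integrable functions of $M$.

Let $g_b=O_c/\pi_s$ for light blocks and $g_b=g_{\lambda_b}$ otherwise. There are centered $\phi_b(M)$ whose conditional means $\bar\phi_b=E[\phi_b\mid O_c]$ approach $g_b-\lambda_b$ in $L^2$. For light blocks take $\phi_b=(M-\lambda_b)/\pi_s$. For the others this follows from the definition of $g_\lambda$. Since $E[g_b\mid M]=M$,

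$$E[\phi_bM]=E[\bar\phi_bg_b]\to\lambda_b(1+v_b),\qquad E\bar\phi_b^2\to\lambda_b(1+v_b),\qquad E[\bar\phi_bM]\to\lambda_b .$$

Choose $t=Lu$, linear in $u$, so that $\psi_b$ approximates $\beta_s(M-\lambda_b)+(f_b-\beta_s)\phi_b$ in $L^2$. Recall that $\sum_{b\subset s}\mu_bv_b(f_b-\beta_s)=0$. As the approximations improve,

$$E[\psi_bM]\to\lambda_b\{f_b+v_b(f_b-\beta_s)\},\qquad \zeta\to0,\qquad \gamma_s\to\beta_sV_s,$$

$$E\bar\psi_b^2\to\lambda_b\{f_b^2+v_b(f_b-\beta_s)^2\}-\beta_s^2\,E\operatorname{Var}(M\mid O_c).$$

Consequently, the information matrix $\Gamma_L$ for $u$ and the derivative matrix $D$ of the target $(F(x_i))_i$ both tend to $\Sigma_\varepsilon$. So does $D\Gamma_L^{-1}D^T$.

We use the asymptotic minimax theorem in the following form (LE CAM, 1986, Chapter 7; VAN DER VAART, 1998, Chapters 8 and 9). For $q',\eta>0$ there is a finite set $U\subset\mathbb R^k$ with this property. Whenever experiments indexed by $U$ converge to the Gaussian shift with information $\Gamma_L$, all estimators $T'_N$ satisfy

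$$\limsup_N\min_{u\in U}P_u(\|T'_N-Du\|\le q')\le P\big(\|\mathcal N(0,D\Gamma_L^{-1}D^T)\|\le q'\big)+\eta .$$

Take $q'=q+\eta$. Choose $t^0$ so large that $t^0+Lu$ has nonnegative entries for all $u\in U$; this is the usual device for tangent cones. Translation by $t^0$ leaves the information unchanged and adds a constant to the target.

The infimum of the coverage over $\mathscr B_N(\delta)$ is at most the coverage under each mixture $\tilde{\mathbb P}_{t^0+Lu}$, plus $o(1)$. Its upper limit is therefore bounded by the right side of the last display. Let $\eta\to0$, improve the approximations, and let $\varepsilon\to0$. Anderson's inequality completes the proof. □

***Proof of Theorem 3.2(b).*** Define $W^K$ in the same way as $W_N^K$, using the limit $(X,\Lambda)$. For $P=P_N$, Condition 3.1 gives $W_N^K\to W^K$ uniformly.

Each expectation entering $W^K_N$ is $N^{-1}$ times the mean of a sum over cells for a Poisson population with intensity $NP$. One unit changes such a sum by a bounded amount. These expectations are therefore Lipschitz in $P$ for total variation, uniformly in $N$. By strict convexity,

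$$\lim_{\delta\to0}\limsup_N\sup_{P\in\mathscr B_N(\delta)}\|W^K_{s,N}-W_s^K\|=0 .$$

Next we let $K\to\infty$. The difference $W_s^K-W_s^*$ is nondecreasing in $x$ and vanishes at $-\infty$, so it suffices to bound it at $\infty$. The infimum defining $w_s$ can be taken over a countable set. Given $\varepsilon>0$, there are thus finitely many $h_l\in\mathscr H$ with

$$E[\mathbf 1\{S=s\}\min_lw_s(\Lambda;h_l)]\le W^*_s(\infty)+\varepsilon .$$

On $\{S=s\}$, the minimizing index is a Borel function of $X$. By regularity of Borel measures, for large $K$ it agrees, outside a set of arbitrarily small probability, with a function constant on the intervals $I$. Use that function as a competitor to $(h_{sI})_I$. Its total penalty is $O(K^{-1})$, so $\limsup_KW^K_s(\infty)\le W^*_s(\infty)+\varepsilon$. Hence $W^K\to W^*$ uniformly.

The support of a centered Gaussian measure is a linear space, so $\|\mathbb G^*\|$ has support $\{0\}$ or $[0,\infty)$. Thus $P(\|\mathbb G^*\|<q^*+\eta/2)>1-\alpha$. The result follows from Theorem 2.2 and the coupling in the proof of Theorem 3.1, on taking $K$ large and then $\delta$ small. □

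***Proof of Theorem 4.1.*** With identifiers, every unit is handled as units of the nonatomic part were in the proof of Theorem 2.2. That theorem, Theorem 3.1 and Theorem 3.2(b) therefore hold with $\Lambda_N=\Lambda=0$. In the proof of Theorem 3.2(a), make all pieces light. Step 2 then reproduces the identified data, and every $v_b$ equals $w_s(0)$.

For $f=\sum_iu_i\mathbf 1\{X\le x_i\}$, the definition of $\mathbb G^*$ gives

$$\operatorname{Var}\sum_iu_i\mathbb G^*(x_i)=\operatorname{Var}f+\sum_s\min_\beta E[\mathbf 1\{S=s\}\,w_s(\Lambda)(f-\beta)^2]. \tag{8}$$

This is nondecreasing in $\Lambda$, so $q^{\rm id}\le q^*$ by Anderson's inequality. For constant $\Lambda$, (8) equals

$$\operatorname{Var}E[f\mid S]+\sum_s\nu_s\{1+w_s(\Lambda)\}\operatorname{Var}(f\mid S=s).$$

By the arithmetic–geometric mean inequality, $\prod_{j\in s}(1+\omega_j)\le(1+\Omega_s/J)^J$. Hence

$$\frac{1+w_s(\infty)}{1+w_s(0)}=\Big(1+\frac1{\Omega_s}\Big)\Big\{1-\prod_{j\in s}(1+\omega_j)^{-1}\Big\}\le c_J .$$

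The covariance of $\mathbb G^*$ is thus at most $c_J$ times that of $\mathbb G^{\rm id}$, which gives the upper bound.

Equality holds for a fixed nondegenerate discrete $X$, the single domain $\{1,\dots,J\}$ and $\omega_j=z/J$, where $z$ attains $c_J$. In that case both processes are distributed as multiples of $\mathbb B_0(F_0)$.

For $J=2$, the substitution $z=2p/(1-p)$ turns the function being maximized into $(1+p)(2-p)/2$, whose maximum is $9/8$ at $p=1/2$. The last assertion follows because $(1+z/J)^J$ increases to $e^z$. □
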